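# Gradient Descent for t-SNE Separates Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-SNE algorithm is a standard tool for displaying clustered data on a line or in the plane. Known proofs that it separates clusters apply while the embedding is so small that gradient descent is essentially a power iteration. They need the affinity between clusters to vanish with the sample size, and they do not exploit the heavy-tailed kernel. We analyze the exaggerated t-SNE dynamics from a random start for all time, including the period in which they are far from linear. For any number $K$ of clusters of comparable size, we show that gradient descent isolates almost all of them in polynomially many iterations, even if a fraction of order $1/\sqrt K$ of each point's affinity goes to other clusters. This fraction and the exaggeration can both be constants, independent of $K$, on every run in which no point becomes much more crowded than the average. The same holds unconditionally if the repulsion is normalized row by row, or capped at overcrowded points. The linearized dynamics, in contrast, can converge to a picture that shows only $O(1)$ of the clusters. The proof is a volume argument: colliding clusters expand the set of possible positions of the cluster centers, and this set has limited room to grow.

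## 1 Introduction

Stochastic neighbor embedding (Hinton and Roweis, 2002) places data points in a low-dimensional space so that similar points attract each other and all points repel. Van der Maaten and Hinton (2008) replaced its Gaussian kernel by a Cauchy kernel to relieve the *crowding* that occurs when many groups must share two dimensions. The resulting algorithm, t-SNE, starts from a small random configuration and runs gradient descent with the attraction multiplied by an *exaggeration* factor. Exaggeration was introduced for the early iterations. Keeping it throughout the run produces embeddings that resemble those of UMAP and ForceAtlas2 (Böhm et al., 2022).

Much of the theory of t-SNE concerns its objective. This includes work on minimizers and their large-sample limits (Shaham and Steinerberger, 2017; Auffinger and Fletcher, 2023; Calder et al., 2026), on the abundance of critical points (Haridas and Murray, 2026), and on ways in which the embedding can mislead (Bergam et al., 2025; Li and Mossel, 2026). Jeong and Wu (2024) study boundedness of the gradient flow. These results do not say whether the configuration reached by gradient descent displays the clusters.

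Three works address that question directly. Linderman and Steinerberger (2019) proved that each cluster contracts under exaggeration, leaving open whether different clusters land on top of each other. Arora, Hu and Kothari (2018) excluded this by showing that the random initial gaps between cluster centers outlast the contraction. For $n$ points, their theorem allows $K\ll n^{1/5}$ clusters, uses an exaggeration much larger than $K^2\sqrt n$, and needs the share of affinity between clusters to be $o(1/(K^2\sqrt n))$. Cai and Ma (2022) identified the exaggerated phase with a power iteration of a graph Laplacian. They also followed the subsequent phase while the embedding remains small.

All three arguments work where the Cauchy kernel is nearly constant on the embedding. This is a real restriction. A power iteration computes a spectral embedding, and a planar spectral embedding can fail badly when there are many weakly connected clusters (Section 4). The heavy tail was introduced to overcome this kind of crowding. We therefore ask: *does gradient descent separate arbitrarily many weakly connected clusters after it leaves the linear regime?*

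General results on nonconvex optimization do not answer this. Randomly initialized gradient descent avoids strict saddle points in the limit (Lee et al., 2016), but it may need exponential time to do so (Du et al., 2017).

### 1.1 Our Results

We consider $n$ points divided into $K$ clusters of comparable size, each of them well connected internally. The *leak* $\phi$ is the largest total affinity that a point has to other clusters, on a scale where the average point has total affinity 1. We assume nothing about where the leaked affinity goes. A cluster is *isolated* if it is at distance at least 1 from all other points of the embedding.

**Theorem 1.1 (Informal).** *Fix $\delta>0$. Run exaggerated t-SNE in dimension one or two from a small random start, for $T\ge \mathrm{poly}(K,\log n)$ iterations. With probability at least $1-n^{-K}$, every cluster has diameter at most $1/100$ throughout, and on average over the iterations all but a $\delta$ fraction of the points lie in isolated clusters. This holds in each of the following settings.*

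1. *Standard t-SNE, with exaggeration of order $\sqrt K$ and $\phi\le c\delta/\sqrt K$.*
2. *Standard t-SNE, with constant exaggeration and $\phi\le c\delta$, on every run in which the row sums of the kernel matrix stay below a fixed multiple of their average.*
3. *t-SNE with row-normalized or capped repulsion, with constant exaggeration and $\phi\le c\delta$.*

The formal statements are Theorems 3.9 and 3.10 and Corollary 3.11. The number of clusters can be linear in $n$, and the bound on the leak does not otherwise depend on $n$. If $\phi\le cK^{-3/2}$, standard t-SNE isolates *every* cluster at 99% of the iterations. This removes the restriction $K\ll n^{1/5}$ of Arora et al. and tolerates a leak larger by a factor of $\sqrt{nK}$.

The proof does not follow individual trajectories. We fix the initial offsets of the points from their cluster centers and study the map from initial centers to current centers. A cone condition, of the kind used for invariant manifolds (Hirsch et al., 1977), shows that this map is injective. Overlapping clusters push each other apart, which increases its Jacobian determinant. But an injective map into a bounded box can have a huge determinant only on a tiny set. Hence overlaps are rare for all but a tiny set of initializations. The idea of drawing separation from the randomness of the initial centers is due to Arora et al. The volume argument lets us use that randomness after the centers have moved far from where they started.

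The results have limits. We do not prove the constant-leak statement for standard t-SNE without the condition in item 2, although that condition can be checked during a run. We do not treat momentum or the phase without exaggeration. Unlike Arora et al., we bound cluster sizes from above as well as below, and our guarantee covers most iterations instead of a specified one.

## 2 Background

### 2.1 Basic Notation

Throughout, $d\in\{1,2\}$, and a *configuration* is $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm of a configuration or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. An $n\times n$ matrix acts on each of the $d$ coordinates separately. Sums over pairs range over ordered pairs of distinct indices.

### 2.2 The t-SNE Algorithm

The input is a symmetric probability distribution $(p_{ij})$ on pairs. We rescale it to $A_{ij}=np_{ij}$, set $A_{ii}=0$, and let $\Delta=\max_i\sum_jA_{ij}\ge1$. For a configuration $y$, put
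$$w_{ij}=\frac1{1+|y_i-y_j|^2},\qquad Z_i=\sum_{j\ne i}w_{ij},\qquad \bar Z=\frac1n\sum_iZ_i .$$
With exaggeration $\alpha$ and $\rho=1/\alpha$, the objective is
$$E(y)=\frac14\sum_{i,j}A_{ij}\log(1+|y_i-y_j|^2)+\frac\rho4F(Z_1,\dots,Z_n).$$
The function $F$ specifies how the repulsion is normalized. Define
$$\lambda_i=\partial_iF(Z),\qquad \pi_i=\lambda_iZ_i,\qquad Q_{ij}=\tfrac12(\lambda_i+\lambda_j)w_{ij}.$$
Then
$$\nabla_iE(y)=\sum_{j\ne i}(A_{ij}-\rho Q_{ij})\,w_{ij}\,(y_i-y_j).\tag{1}$$

**Standard normalization.** Take $F=n\log\sum_iZ_i$. Then $Q_{ij}/n$ is the usual output affinity $q_{ij}$. Gradient descent on $E$ with step $\eta$ is exactly t-SNE with exaggeration $\alpha$ and learning rate $\eta n/(4\alpha)$.

**Row normalization.** Take $F=\sum_i\log Z_i$. This is the normalization of Hinton and Roweis with the Cauchy kernel. It also arises from the InfoNCE loss with Cauchy similarities (Damrich et al., 2023) in the limit of many negative samples.

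**Capped normalization.** Fix $\kappa_0\ge1$. Let $\psi(x)=x$ for $x\le\kappa_0$ and $\psi(x)=2\kappa_0-\kappa_0^2/x$ for $x\ge\kappa_0$. Take
$$F(Z)=\min_{s>0}\Big[n\log s+\sum_i\Psi(Z_i/s)\Big],\qquad \Psi(x)=\int_0^x\frac{\psi(u)}u\,du .$$
As Lemma 3.1 shows, this gives the standard update whenever $\max_iZ_i\le\kappa_0\bar Z$.

We treat the three choices together.

**Definition 2.1.** A $C^2$ function $F$ on $(0,\infty)^n$ is a *normalization* if:

- **(N1)** $F$ is concave in $Z$ and convex in $(\log Z_1,\dots,\log Z_n)$.
- **(N2)** At every $Z$ we have $\sum_i\pi_i=n$, and there is $s>0$ with $\min\{1,Z_i/s\}\le\pi_i\le Z_i/s$ for all $i$.

By (N2), $F$ is increasing, $F(tZ)=F(Z)+n\log t$, and $\sum_{i,j}Q_{ij}=n$.

### 2.3 Clustered Affinities

The points are partitioned into clusters $V_1,\dots,V_K$, where $K\ge2$ and $2\le m\le|V_a|\le\beta m$. We write $i\sim j$ if $i$ and $j$ are in the same cluster. Constants $c,C$ depend only on $\beta$ unless we say otherwise. The leak is
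$$\phi=\max_i\sum_{j\not\sim i}A_{ij}.$$

Let $L$ be the Laplacian of the affinities within clusters, so that $\xi^\top L\xi=\frac12\sum_{i\sim j}A_{ij}|\xi_i-\xi_j|^2$. For $\eta\le1/(4\Delta)$, the matrix $W=I-\eta L$ is a lazy random walk on each cluster. We measure connectivity by a *mixing time* $\tau\ge1$. This is any number such that, for $N=\lceil\tau/\eta\rceil$, any two rows of $W^N$ indexed by the same cluster are within total variation distance $1/2$.

Two standard bounds are useful.

- If $A_{ij}\ge g/|V_a|$ for all distinct $i,j\in V_a$ and all $a$, then each step contracts total variation by a factor $1-\eta g$. We may take $\tau=\max\{1,1/g\}$.
- If $L$ has spectral gap at least $g$ on each cluster, then the distance between two rows is at most $\frac12\sqrt{2\beta m}\,e^{-g\tau}$. We may take $\tau=\max\{1,g^{-1}\log(2\beta m)\}$. This covers sparse neighbor graphs that are expanders.

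For a configuration $y$, let $\operatorname{osc}(y)=\max_{i\sim j}|y_i-y_j|$ be the largest cluster diameter, and let $c_a$ be the mean of $y$ over $V_a$. A cluster is *$R$-isolated* if its distance to all other points is at least $R$. Our measure of overlap is the share of output affinity that crosses between clusters. We also need a version that discounts nearby pairs:
$$\chi(y)=\frac1n\sum_{i\not\sim j}Q_{ij},\qquad \nu(y)=\frac1n\sum_{i\not\sim j}Q_{ij}(1-w_{ij}).$$

## 3 Analysis

After fixing the parameters, we proceed in three steps. First, we show that no cluster is ever torn apart. Second, we use volume growth to bound the time average of $\chi$ in terms of that of $\nu$. Third, we bound $\nu$ by the size of the gradient and deduce the separation theorems.

### 3.1 Normalization and Algorithm

If $\operatorname{osc}(y)\le1$, then $w_{ij}\ge1/2$ within clusters, so
$$Z_i\ge m/4\ge1/2\quad\text{for all }i.\tag{2}$$
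Let the *load* $\kappa\ge1$ be any upper bound on $\max_i\pi_i$ over such configurations. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *The standard, row and capped functions are normalizations, with loads $\sqrt{12\beta K}$, $1$ and $2\kappa_0$ respectively. The capped and standard matrices $Q$ coincide whenever $\max_iZ_i\le\kappa_0\bar Z$.*

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that, if $\operatorname{osc}(y)\le1$, then $\sum_{j\ne i}Q_{ij}\sqrt{w_{ij}}\le C_0\kappa$ for every $i$.*

We analyze the following procedure.

> **Algorithm 1 (Exaggerated t-SNE).**
> **Input:** affinities $A$, normalization $F$, exaggeration $\alpha$, step $\eta$, initial scale $\sigma$.
> **Initialize:** draw $y_1^0,\dots,y_n^0$ independently and uniformly from $[-\sigma,\sigma]^d$.
> **For** $t=0,1,2,\dots$: set $y^{t+1}=y^t-\eta\nabla E(y^t)$.

Set
$$\varepsilon=\frac1{100\beta},\qquad r=\frac{\varepsilon}{\sqrt{\tau\Delta}},\qquad \gamma=\frac1{8\tau},\qquad \zeta=6C_0(\phi+\rho\kappa).$$
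The following assumption is in force for the rest of Section 3.

**Assumption 3.3.** We have $0<\eta\le1/(4\Delta)$, $0<\sigma\le1/\alpha$, and
$$\phi+\frac\kappa\alpha\le\frac{\varepsilon}{96C_0\sqrt{\tau^3\Delta}}.$$

It implies
$$\sigma\le\zeta,\qquad \tau\zeta\le r/16,\qquad \zeta\le\varepsilon\gamma/2.\tag{3}$$
We call $y$ *tight* if $\operatorname{osc}(y)\le r$. The tight configurations form a convex set, and tightness puts no restriction on the centers.

### 3.2 Cohesion of the Clusters

With the Cauchy kernel, the pull of one point on another is bounded however far apart they are. This keeps clusters intact while the embedding grows.

**Lemma 3.4.** *For every initialization in $[-\sigma,\sigma]^{dn}$, all iterates are tight, and each center moves by at most 1 per iteration.*

*Proof.* By (1), $y^{t+1}=Wy^t+\eta e^t$, where
$$e_i=\sum_{j\sim i}A_{ij}(1-w_{ij})(y_i-y_j)-\sum_{j\not\sim i}A_{ij}w_{ij}(y_i-y_j)+\rho\sum_{j\ne i}Q_{ij}w_{ij}(y_i-y_j).$$
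At a tight configuration, the first sum has norm at most $\Delta r^3$. Since $w_{ij}|y_i-y_j|\le\sqrt{w_{ij}}$, Lemma 3.2 bounds the other two terms together by $\zeta$.

The matrix $W$ does not increase the seminorm $\operatorname{osc}$. Coupling two rows shows that $W^N$ at least halves it. Also $\eta N\le2\tau$. So if $y^0,\dots,y^{t-1}$ are tight, then
$$\operatorname{osc}(y^t)\le3\sigma+2\eta(\Delta r^3+\zeta)\sum_{k\ge0}2^{-\lfloor k/N\rfloor}\le3\sigma+8\tau(\Delta r^3+\zeta).$$
By (3), the right side is at most $(3/16+8\varepsilon^2+1/2)r\le r$. This proves tightness by induction.

Forces within a cluster cancel when averaged over it. Hence each center moves by at most $\eta\zeta\le1$. ∎

Let $\mathcal C$ be the $dK$-dimensional space of configurations that are constant on each cluster. Let $\Pi$ be the orthogonal projection onto $\mathcal C$, and let $\Pi^\perp=I-\Pi$. Split the Hessian as $\nabla^2E=H+B$, where $H$ comes from the attraction terms with $i\sim j$.

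**Lemma 3.5.** *At every tight configuration:*

1. *$H\Pi=0$, $\ \gamma\Pi^\perp\preceq H\preceq2\Delta I$, and $\|B\|\le\zeta$.*
2. *$\|B\Pi\|_F^2\le6\zeta\,\frac nm(\phi+\rho\chi)$.*
3. *$-\operatorname{tr}(\Pi B\Pi)\ge\frac nm\big(\rho\chi/\beta-5\rho\nu-2\phi\big)$.*

The proof is in Appendix B. Part 3 says that overlapping clusters create negative curvature along $\mathcal C$. Part 2 bounds the coupling between centers and offsets by the same overlap, with a small prefactor.

### 3.3 Volume Growth

Fix the initial offsets $u=\Pi^\perp y^0$. The initial centers $x=\Pi y^0$ then range over the box
$$\Omega(u)=\{x\in\mathcal C:\ x+u\in[-\sigma,\sigma]^{dn}\}.$$
Define the $C^1$ map $\Phi_t:\Omega(u)\to\mathcal C$ by $\Phi_t(x)=\Pi y^t$. Write $\chi_t=\chi(y^t)$ and $\nu_t=\nu(y^t)$.

**Lemma 3.6.** *For every $u$ and $T$, the map $\Phi_T$ is injective. Its Jacobian determinant is positive and satisfies*
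$$\log\det D\Phi_T\ge\frac{\eta\rho n}{m}\sum_{t<T}\Big[\Big(\frac1\beta-15\varepsilon\Big)\chi_t-5\nu_t-4\alpha\phi\Big].$$

*Proof.* **Injectivity.** Let $\xi$ be the difference of two tight configurations. After one step their difference is $\xi^+=(I-\eta\bar H-\eta\bar B)\xi$, where the bars denote averages along the segment joining them. That segment is tight, so Lemma 3.5(1) holds for $\bar H$ and $\bar B$. If $\|\Pi^\perp\xi\|\le\|\Pi\xi\|$, then
$$\|\Pi\xi^+\|\ge(1-2\eta\zeta)\|\Pi\xi\|,\qquad \|\Pi^\perp\xi^+\|\le(1-\eta\gamma+2\eta\zeta)\|\Pi\xi\|.$$
Since $\gamma\ge4\zeta$, the condition $\|\Pi^\perp\xi\|\le\|\Pi\xi\|$ is preserved, and $\Pi\xi\ne0$ implies $\Pi\xi^+\neq0$. Two distinct points of $\Omega(u)$ start with $\Pi^\perp\xi=0$ and $\Pi\xi\neq 0$. Hence $\Phi_T$ is injective.

**A recursion for the derivative.** The same estimates hold for tangent vectors. Thus $D\Phi_t$ is invertible, and $D_xy^t=(I+S_t)D\Phi_t$ for a linear map $S_t:\mathcal C\to\mathcal C^\perp$ with $\|S_t\|\le1$ and $S_0=0$. Let $H_t,B_t$ be evaluated at $y^t$. Differentiating one step gives $D\Phi_{t+1}=J_tD\Phi_t$, where
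$$J_t=I-\eta\Pi B_t(I+S_t),\qquad S_{t+1}=\big[(I-\eta H_t-\eta\Pi^\perp B_t)S_t-\eta\Pi^\perp B_t\Pi\big]J_t^{-1}.$$

Put $f_t=\|B_t\Pi\|_F=\|\Pi B_t\|_F$. Using $\|J_t-I\|\le2\eta\zeta$ and $\gamma\ge6\zeta$, we get
$$\|S_{t+1}\|_F\le\frac{(1-\eta\gamma+\eta\zeta)\|S_t\|_F+\eta f_t}{1-2\eta\zeta}\le\Big(1-\frac{\eta\gamma}2\Big)\|S_t\|_F+2\eta f_t .$$
Young's convolution inequality gives $\sum_{t<T}\|S_t\|_F^2\le(4/\gamma)^2\sum_{t<T}f_t^2$. By Cauchy–Schwarz,
$$\sum_{t<T}f_t\|S_t\|_F\le\frac4\gamma\sum_{t<T}f_t^2.\tag{4}$$

**The determinant.** If $\|X\|\le1/2$, then $\det(I-X)>0$ and
$$\log\det(I-X)=-\sum_{k\ge1}\frac{\operatorname{tr}X^k}k\ge-\operatorname{tr}X-\|X\|_F^2,$$
because $|\operatorname{tr}X^k|\le\|X\|_F^2\|X\|^{k-2}$ for $k\ge2$. Taking $X=I-J_t$ yields
$$\log\det J_t\ge-\eta\operatorname{tr}(\Pi B_t\Pi)-\eta f_t\|S_t\|_F-4\eta^2f_t^2.$$
Sum over $t$, and use (4) and $4\eta\le1/\gamma$:
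$$\log\det D\Phi_T\ge-\eta\sum_{t<T}\operatorname{tr}(\Pi B_t\Pi)-\frac{5\eta}\gamma\sum_{t<T}f_t^2 .$$
By Lemma 3.5(2) and (3), $5f_t^2/\gamma\le15\varepsilon\frac nm(\phi+\rho\chi_t)$. Lemma 3.5(3) now gives the claim. ∎

The next lemma is the only place where randomness is used.

**Lemma 3.7.** *With probability at least $1-n^{-K}$, the determinant at the sampled initialization satisfies*
$$\log\det D\Phi_T\le3K\log(2nT/\sigma)\quad\text{for all }T\ge1.$$

*Proof.* Use the centers $(c_1,\dots,c_K)$ as coordinates on $\mathcal C$. This does not change the determinant. Given $u$, the initial centers are uniform on $\Omega(u)$. This box has side lengths
$$l_{a,k}=2\sigma-\Big(\max_{i\in V_a}y^0_{i,k}-\min_{i\in V_a}y^0_{i,k}\Big),\qquad a\le K,\ k\le d.$$
By Lemma 3.4, the image of $\Phi_T$ lies in $[-2T,2T]^{dK}$. Since $\Phi_T$ is injective, the change of variables formula gives
$$\mathbb E[\det D\Phi_T\mid u]=\frac{\operatorname{vol}\Phi_T(\Omega(u))}{\operatorname{vol}\Omega(u)}\le\prod_{a,k}\frac{4T}{l_{a,k}}.$$

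The variables $l_{a,k}/(2\sigma)$ are independent, with law $\mathrm{Beta}(2,|V_a|-1)$. Hence $\mathbb E[2\sigma/l_{a,k}]=|V_a|\le n$, and
$$\mathbb E\det D\Phi_T\le(2nT/\sigma)^{2K}.$$
By Markov's inequality, the claim fails for a given $T$ with probability at most $(2nT)^{-K}$. Since $K\ge2$, these probabilities sum to at most $n^{-K}$. ∎

### 3.4 Convergence Analysis

It remains to control $\nu$. If $\nu$ is large, then spreading out the centers lowers the objective, so the gradient cannot be small. To obtain a bound independent of the size of the embedding, we stretch only the parts of space where centers are dense.

**Lemma 3.8.** *For every tight $y$ and every $\Lambda\ge1$,*
$$\nu\le2\varepsilon\chi+2\alpha\phi+\frac C{\Lambda^2}+\frac{6\alpha\Lambda K}{\sqrt n}\|\nabla E(y)\|.$$

*Proof.* Fix a coordinate $k$ and consider the numbers $c_{1,k},\dots,c_{K,k}$. Call a closed interval $I$ between two of them *dense* if it contains at least $|I|/\Lambda$ of them, counted with multiplicity. Let $U_k$ be the union of the dense intervals. Some subfamily has the same union and covers no point more than twice, so $|U_k|\le2\Lambda K$. Define $\xi\in\mathcal C$ by
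$$\xi_{i,k}=\big|U_k\cap(-\infty,c_{a,k}]\big|\quad\text{for }i\in V_a .$$
Then $\|\xi\|\le3\Lambda K\sqrt n$.

For $i\in V_a$ and $j\in V_b$ with $a\ne b$, write $z=y_i-y_j$, $\bar z=c_a-c_b$, $v=\xi_i-\xi_j$ and $w=w_{ij}$. Each coordinate of $\xi$ is a nondecreasing 1-Lipschitz function of that coordinate of the center. Hence $|v|\le|\bar z|$ and $\langle\bar z,v\rangle\ge0$. Also $|z-\bar z|\le2r$, $w|z|\le1/2$ and $w|z|^2=1-w$. Call the pair *exceptional* if $v\ne\bar z$. Considering the two cases separately gives
$$(1-w)-2r-\mathbf 1\{\text{exceptional}\}\le w\langle z,v\rangle\le2.\tag{5}$$

For an exceptional pair, the interval between $c_{a,k}$ and $c_{b,k}$ is not dense for some $k$. If $b$ is $p$ places from $a$ when the centers are sorted by that coordinate, this interval is longer than $\Lambda p$. Then $|z|\ge\Lambda p/2$. So for each $i$, the sum of $w_{ij}$ over its exceptional partners is at most
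$$2d\beta m\sum_{p\ge1}\frac4{(\Lambda p)^2}\le \frac{Cm}{\Lambda^2}.$$
By (2) and (N2), $\sum_i\lambda_i\le4n/m$. Being exceptional is a symmetric relation, so the sum of $Q_{ij}$ over exceptional pairs is at most $Cn/\Lambda^2$.

Finally, (1) gives
$$\rho\sum_{i\not\sim j}Q_{ij}w\langle z,v\rangle=\sum_{i\not\sim j}A_{ij}w\langle z,v\rangle-2\langle\nabla E,\xi\rangle .$$
Apply the lower bound in (5) on the left and the upper bound on the right. Dividing by $\rho n$ and using $r\le\varepsilon$ proves the lemma. ∎

We can now show that the cross-cluster affinity of the output is controlled by that of the input.

**Theorem 3.9 (Overlap).** *Run Algorithm 1 with any normalization under Assumption 3.3, and write $\bar T=\eta T/\alpha$. With probability at least $1-n^{-K}$, for all $T\ge1$,*
$$\frac1T\sum_{t<T}\chi_t\le C\,\mathcal E(T),\qquad\text{where}\quad \mathcal E(T)=\alpha\phi+\Big(\frac{K^2\log K}{\bar T}\Big)^{1/3}+\frac{\log(nT/\sigma)}{\bar T}.$$

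*Proof.* Since $\chi\le1$, we may assume $\bar T\ge K^2\log K$. On the convex set of tight configurations, $\|\nabla^2E\|\le2\Delta+\zeta\le1/\eta$. Therefore
$$E(y^{t+1})\le E(y^t)-\frac\eta2\|\nabla E(y^t)\|^2.$$

The attraction term of $E$ is nonnegative and is initially at most $2n\sigma^2\le2n\rho$. All $Z_i$ stay in $[m/4,n]$, so (N2) shows that $F$ varies by at most $n\log(4n/m)\le n\log(4\beta K)$. Consequently,
$$\sum_{t\ge0}\|\nabla E(y^t)\|^2\le\frac{C\rho n\log K}\eta.\tag{6}$$

Let $\bar\chi$ and $\bar\nu$ denote averages over $t<T$. Average Lemma 3.8 over time and apply Cauchy–Schwarz with (6):
$$\bar\nu\le2\varepsilon\bar\chi+2\alpha\phi+\frac C{\Lambda^2}+C\Lambda\Big(\frac{K^2\log K}{\bar T}\Big)^{1/2}.$$
The choice $\Lambda=(\bar T/(K^2\log K))^{1/6}$ gives $\bar\nu\le2\varepsilon\bar\chi+C\mathcal E(T)$.

On the event of Lemma 3.7, Lemma 3.6 and $n/m\ge K$ give
$$\Big(\frac1\beta-15\varepsilon\Big)\bar\chi\le5\bar\nu+4\alpha\phi+\frac{3\log(2nT/\sigma)}{\bar T}.$$
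Substitute the bound on $\bar\nu$ and use $1/\beta-25\varepsilon=3/(4\beta)$. ∎

**Theorem 3.10 (Separation).** *In the setting of Theorem 3.9, every cluster has diameter at most $1/100$ at every iteration. Let $b_t(R)$ be the fraction of points whose cluster is not $R$-isolated in $y^t$. With probability at least $1-n^{-K}$, for all $T\ge1$ and $R\ge1$,*
$$\frac1T\sum_{t<T}b_t(R)\le CR^2\mathcal E(T).$$

*Proof.* The diameter bound is Lemma 3.4. For the second claim it suffices to prove $b_t(R)\le48\beta^2R^2\chi_t$, and we may assume $\chi_t\le1/2$.

Let $X_i=\sum_{j\not\sim i}w_{ij}$. Then $n\chi_t=\sum_i\pi_iX_i/Z_i$ and $Z_i-X_i\le\beta m$. With $s$ as in (N2),
$$\frac n2\le\sum_i\pi_i\frac{Z_i-X_i}{Z_i}\le\frac{n\beta m}s.$$
Thus $s\le2\beta m$. By (2) and (N2), it follows that $\pi_i\ge1/(8\beta)$ for every $i$.

If the cluster of $i$ is not $R$-isolated, then a whole other cluster lies within distance $R+2r\le2R$ of $y_i$. Hence $X_i\ge m/(5R^2)$, and so $X_i/Z_i\ge1/(6\beta R^2)$. Summing $\pi_iX_i/Z_i$ over these points proves the inequality. ∎

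Together with Lemma 3.1, this gives the results announced in the introduction.

**Corollary 3.11.** *Suppose $\beta,\tau,\Delta$ are bounded by constants and $\eta=1/(4\Delta)$. There are constants $c',C',C''>0$, depending only on those bounds, for which the following holds. Let $\delta\in(0,1)$, $\alpha=C'\bar\kappa$, $0<\sigma\le1/\alpha$ and $\phi\le c'\delta/\bar\kappa$. With probability at least $1-n^{-K}$,*
$$\frac1T\sum_{t<T}b_t(1)\le\delta\qquad\text{for all }\ T\ge C''\bar\kappa\Big(\frac{K^2\log K}{\delta^3}+\frac{\log(n/\sigma)}\delta\Big),$$
*in each of these cases:*

1. *The standard normalization, with $\bar\kappa=\sqrt K$.*
2. *The standard normalization, with any $\bar\kappa\ge1$, for those $T$ such that $\max_iZ_i\le\bar\kappa\bar Z$ at all iterations $t<T$.*
3. *The row normalization with $\bar\kappa=1$, or the capped normalization with $\bar\kappa=\kappa_0$.*

*Proof.* In cases 1 and 3, Lemma 3.1 gives load $O(\bar\kappa)$. Taking $C'$ large and then $c'$ small ensures Assumption 3.3 and makes $\alpha\phi$ a small multiple of $\delta$. Since $T\le4\Delta\bar T/\sigma$, the other two terms of $\mathcal E(T)$ are also small multiples of $\delta$ when $C''$ is large. Theorem 3.10 gives the claim.

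In case 2, run the capped algorithm with $\kappa_0=\bar\kappa$ from the same initialization. By Lemma 3.1 the two runs agree up to time $T$, so case 3 applies. ∎

**Remark (all clusters).** Every cluster contains at least a $1/(\beta K)$ fraction of the points. With $\delta=1/(100\beta K)$, Markov's inequality shows that all clusters are isolated at 99% of the iterations. For standard t-SNE this requires $\phi\le cK^{-3/2}$.

**Remark (number of iterations).** On the line, the dependence of $\bar T$ on $K$ is optimal for isolation up to the logarithm. By (1), $-\langle\nabla E,y\rangle\le\rho n/2$. Expanding $\|y^{t+1}\|^2$ and using (6) gives $\|y^T\|^2/n\le\bar T+C\log K$. For large $K$, placing half of the points in isolated clusters forces $\|y^T\|^2/n\ge cK^{2/d}$.

## 4 Comparison with the Linearized Update

Setting every $w_{ij}$ to 1 in (1) gives the linear iteration behind the earlier analyses. It is the same for all three normalizations. We give an input on which its limit is crowded although Corollary 3.11 applies.

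Let $K\ge4$ and $0<\phi\le1/10$. The points are the ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,K\}$, and $V_a$ consists of the pairs with first entry $a$. Two points of the same cluster have affinity $h=(1-\phi)/(K-2)$. The points $(a,b)$ and $(b,a)$ have affinity $\phi$, and all other affinities are zero. Thus $\beta=\Delta=1$, the leak is $\phi$, and we may take $\tau=2$.

In the spirit of Arora et al., call a cluster *visible* if its distance to the other points is at least twice its diameter. This notion is invariant under scaling, and the isolated clusters of Theorem 3.10 are visible.

**Proposition 4.1.** *On this input, the linearized iterates, centered and rescaled to unit norm, converge almost surely. In the limit, only $O(\phi^{-d})$ clusters are visible.*

*Proof.* Let $x\in\mathbb R^K$ have sum zero. The matrix $A$ sends the function $(a,b)\mapsto x_a+\theta x_b$ to
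$$\big(1-\phi+\theta(\phi-h)\big)x_a+(\phi-\theta h)x_b .$$
So this function is an eigenvector, with eigenvalue $\mu=1-\phi+\theta(\phi-h)$, when $\theta(\mu+h)=\phi$. By the intermediate value theorem there is a solution $\theta\in(\phi/2,2\phi)$, and then $4/5\le\mu<1$.

These eigenvectors span $K-1$ dimensions. The within-cluster part of $A$ has exactly $K$ positive eigenvalues, and the remaining part has norm $\phi$. By Weyl's inequality, at most $K$ eigenvalues of $A$ exceed $\phi$. We have therefore found the entire top eigenspace orthogonal to the constants.

On centered configurations, the linearized update is the positive definite matrix
$$\Big(1-\eta+\frac{\eta\rho n}{n-1}\Big)I+\eta A.$$
The rescaled iterates thus converge almost surely to a nonzero configuration $y_{(a,b)}=x_a+\theta x_b$ with $x_a\in\mathbb R^d$.

Let $D>0$ be the diameter of $\{x_a\}$. The whole configuration has diameter at most $2D$, and all but at most two clusters have diameter $\theta D$. Visible clusters of that diameter are at mutual distance at least $2\theta D$. A packing bound shows that there are $O(\theta^{-d})$ of them. ∎

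On the line, with $\phi$ a small multiple of $K^{-1/2}$, the linear limit shows $O(\sqrt K)$ clusters, while standard t-SNE shows 99% of them at most iterations. In the plane, with $\phi$ a small constant, the linear limit shows $O(1)$ clusters, while row-normalized and capped t-SNE show 99% of them at most iterations.

## 5 Conclusion

We proved that gradient descent on the exaggerated t-SNE objective separates any number of clusters in one or two dimensions, in polynomial time and with overwhelming probability. To our knowledge, this is the first separation guarantee for these dynamics that extends beyond the regime of a small embedding. Bounded forces keep each cluster intact, and a volume bound limits the time that clusters can spend overlapping.

Two questions remain. The first is whether standard t-SNE always keeps $\max_iZ_i/\bar Z$ bounded on these inputs, which would make case 2 of Corollary 3.11 unconditional. The second is how much of the separation survives when exaggeration is switched off.

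## A Proofs From Section 3.1

### A.1 Proof of Lemma 3.1

**Standard.** The function $n\log\sum_iZ_i$ is concave in $Z$ and is a log-sum-exp function of $\log Z$. We have $\pi_i=Z_i/\bar Z$, so (N2) holds with $s=\bar Z$.

The Cauchy kernel is positive semidefinite, since $(1+|z|^2)^{-1}=\int_0^\infty e^{-u}e^{-u|z|^2}du$. Apply Cauchy–Schwarz for the kernel matrix, including its unit diagonal, to the $i$th basis vector and the all-ones vector. With (2), this gives
$$(Z_i+1)^2\le\sum_j(Z_j+1)\le3n\bar Z.$$
Hence $\pi_i\le\sqrt{3n/\bar Z}\le\sqrt{12n/m}\le\sqrt{12\beta K}$.

**Row.** Here $\pi_i=1$. Property (N1) is immediate, and (N2) holds with $s=\min_iZ_i$.

**Capped.** The function $\psi$ is $C^1$ with $\psi'>0$, the ratio $\psi(x)/x$ is nonincreasing, and
$$\min\{1,x\}\le\psi(x)\le\min\{x,2\kappa_0\}.$$
Thus $\Psi$ is concave and $u\mapsto\Psi(e^u)$ is strictly convex. The expression being minimized is therefore concave in $Z$ for each $s$, and jointly convex in $(\log Z,\log s)$. Minimizing over $s$ preserves both properties, which proves (N1).

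The minimizer is the unique solution of $\sum_i\psi(Z_i/s)=n$. It exists because $\psi$ increases from 0 to $2\kappa_0>1$, and it is $C^1$ in $Z$ by the implicit function theorem. Differentiating $F$ gives $\pi_i=\psi(Z_i/s)$. So $F$ is $C^2$, (N2) holds, and $\pi_i\le2\kappa_0$.

If $\max_iZ_i\le\kappa_0\bar Z$, the solution is $s=\bar Z$. Then $\pi_i=Z_i/\bar Z$, as in the standard case. ∎

### A.2 Proof of Lemma 3.2

Tile $\mathbb R^d$ by unit cubes. Two points in the same cube have $w\ge1/3$. If $y_j$ lies in a cube containing $k$ points, then (2) gives
$$Z_j\ge\max\{(k-1)/3,\,1/2\}\ge k/6.$$
So the sum of $1/Z_j$ over the points of any cube is at most 6.

Since $d\le2$, the sum over all cubes of the supremum of $(1+|z-y_i|^2)^{-3/2}$ on the cube is bounded by an absolute constant. Therefore
$$\sum_{j\ne i}Q_{ij}\sqrt{w_{ij}}\le\frac{\pi_i}2+\frac\kappa2\sum_{j\ne i}\frac{w_{ij}^{3/2}}{Z_j}\le C_0\kappa.\qquad∎$$

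## B Proof of Lemma 3.5

Primes denote derivatives along the line through $y$ in direction $\xi$. For a pair $(i,j)$, write $z=y_i-y_j$, $v=\xi_i-\xi_j$, $w=w_{ij}$ and $\ell=\log(1+|z|^2)=-\log w$. Then
$$\ell''=2w|v|^2-4w^2\langle z,v\rangle^2,\qquad w''=-2w^2|v|^2+8w^3\langle z,v\rangle^2.\tag{7}$$
In particular, $|\ell''|\le2w|v|^2$ and $w''\le6w^2|v|^2$. When $|z|\le1/10$, we also have $\ell''\ge|v|^2$.

**The matrix $H$.** These bounds give $\frac12L\preceq H\preceq L\preceq2\Delta I$, and hence $H\Pi=0$.

An eigenvector of $L$ in $\mathcal C^\perp$ has positive oscillation, which $W^N$ at least halves. Its eigenvalue $\mu$ therefore satisfies
$$1-N\eta\mu\le(1-\eta\mu)^N\le1/2.$$
This gives $\mu\ge1/(4\tau)$, so $H\succeq\gamma\Pi^\perp$.

**The repulsion.** Concavity of $F$ in $Z$ gives
$$F''\le\sum_i\lambda_iZ_i''=\sum_{i,j}Q_{ij}\frac{w''}w\le6\sum_{i,j}Q_{ij}w|v|^2.\tag{8}$$
Cauchy–Schwarz gives $(Z_i')^2/Z_i\le\sum_{j\neq i}(w_{ij}')^2/w_{ij}$. Together with convexity in $\log Z$, this yields
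$$F''\ge\sum_i\pi_i(\log Z_i)''\ge\sum_{i,j}\lambda_i\Big(w''-\frac{(w')^2}w\Big)=-\sum_{i,j}Q_{ij}\ell''\ge-2\sum_{i,j}Q_{ij}w|v|^2 .$$

**Parts 1 and 2.** It follows that $-M\preceq B\preceq M$, where
$$\xi^\top M\xi=\sum_{i,j}\mu_{ij}|\xi_i-\xi_j|^2,\qquad \mu_{ij}=\tfrac12A_{ij}\mathbf 1\{i\not\sim j\}+\tfrac32\rho Q_{ij}w_{ij}.$$
By Lemma 3.2, $\|M\|\le4\max_i\sum_{j\neq i}\mu_{ij}\le2\phi+6C_0\rho\kappa\le\zeta$. This completes part 1.

Polarization and rescaling turn $-M\preceq B\preceq M$ into
$$(\tilde\xi^\top B\xi)^2\le(\tilde\xi^\top M\tilde\xi)(\xi^\top M\xi)\quad\text{for all }\tilde\xi,\xi.$$
Thus $\|B\xi\|^2\le\zeta\,\xi^\top M\xi$, and $\|B\Pi\|_F^2\le\zeta\operatorname{tr}(\Pi M\Pi)$.

We compute traces in the orthonormal basis $\{|V_a|^{-1/2}\mathbf 1_{V_a}\otimes e_k\}$ of $\mathcal C$. Pairs within a cluster contribute nothing. A pair $i\in V_a$, $j\in V_b$ with $a\ne b$ receives, in each coordinate direction, the weight
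$$\omega_{ij}=\frac1{|V_a|}+\frac1{|V_b|}\in\Big[\frac2{\beta m},\frac2m\Big].$$
So $\operatorname{tr}(\Pi M\Pi)=d\sum_{i\not\sim j}\omega_{ij}\mu_{ij}\le6\frac nm(\phi+\rho\chi)$. This proves part 2.

**Part 3.** By (7), summing $\ell''$ over the $d$ coordinate directions gives at most 4. Summing $w''/w$ gives
$$-2dw+8w(1-w)\le-2+10(1-w).$$
Use the first inequality of (8) in the same basis:
$$\operatorname{tr}(\Pi B\Pi)\le\sum_{i\not\sim j}\omega_{ij}A_{ij}+\frac\rho4\sum_{i\not\sim j}\omega_{ij}Q_{ij}\big(-2+10(1-w_{ij})\big)\le\frac nm\Big(2\phi-\frac{\rho\chi}\beta+5\rho\nu\Big).\qquad∎$$
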